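\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\mle}{\widehat{\theta}}
\newcommand{\hess}{\widehat{H}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\bH}{\overline{H}}
\newcommand{\bS}{\overline{\Sigma}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Covariance Error Bounds for\\ Stochastic Gradient Markov Chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

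\begin{document}
\maketitle

\begin{abstract}
To quantify uncertainty with stochastic gradient descent (SGD) or stochastic gradient Langevin dynamics (SGLD), one must predict the stationary covariance of the iterates. Wang, Ding and Huggins did so with a discrete-time quadratic proxy and, under convexity assumptions, bounded its relative error by $O(\lambda^{1/2})$, where $\lambda$ is the step size. In dimension $D$, with batch size $B$, inverse temperature $\beta$ and $\eps=\lambda/B+1/\beta$, their argument gives $O(D\eps^{1/2})$. We show that replacing the Hessian in their covariance equation by an averaged Hessian lowers the error to $O(D\eps)$, with no additional smoothness. For their unmodified proxy, we show that the worst-case error is of order $(D\eps)^{1/2}$ under a Lipschitz Hessian and of order $D\eps$ with one more derivative. Each of these rates has a matching lower bound. The upper bounds extend to preconditioning, to any fixed momentum, and to non-convex losses whose gradient is bounded below away from the minimizer. For other non-convex losses they hold conditionally on staying near a local minimizer, which the algorithm does for an exponentially long time.
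\end{abstract}

\section{Introduction}

With a fixed step size, the iterates of SGD and SGLD \cite{welling} keep fluctuating around a minimizer of the loss. If these fluctuations have the right covariance, the iterates provide uncertainty quantification (UQ) at the cost of an optimization run \cite{mandt,negrea}. Tuning the algorithm therefore depends on a formula for its stationary covariance, and on knowing when that formula can be trusted.

Formulas from diffusion limits need a small step size, which rules out large batches. Wang, Ding and Huggins \cite{wdh} avoid this restriction by expanding each observation's loss to second order and keeping time discrete. Their main theorem \cite[Theorem 4.1]{wdh} bounds the relative error of the predicted covariance and standard deviations by $O(\lambda^{1/2})$.

That guarantee has three limitations. First, the rate is slow, and it comes without a lower bound. Second, it scales poorly with dimension. It is derived from a Wasserstein bound of order $D\eps$, while a marginal standard deviation is of order $\eps^{1/2}$. With $N$ observations, UQ calls for $\eps\asymp 1/N$, so the relative error is controlled only when $N\gg D^2$. Third, each observation's loss must be convex and their average strongly convex. Non-convex guarantees are posed in \cite{wdh} as an open direction.

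\begin{table}[t]
\centering\small
\caption{Guarantees for the stationary covariance, with $\eps=\lambda/B+1/\beta$ and with curvature and directional noise constants held fixed. \textbf{Large batch:} does the bound for SGD vanish as $B\to\infty$ with $\lambda$ fixed?}
\label{tab}
\medskip
\begin{tabular}{@{}lllcc@{}}
\toprule
Approach & Smoothness & Relative error & Large batch & Non-convex\\
\midrule
Small-step expansion \cite{ddb} & five derivatives & $\lambda$ (fixed $D$) & $\times$ & $\times$\\
Quadratic proxy \cite{wdh} & Lipschitz Hessian & $D\eps^{1/2}$ & \checkmark & $\times$\\
Quadratic proxy (this work) & Lipschitz Hessian & $(D\eps)^{1/2}$, sharp & \checkmark & \checkmark\\
Quadratic proxy (this work) & four derivatives & $D\eps$, sharp & \checkmark & \checkmark\\
Averaged proxy (this work) & Lipschitz Hessian & $D\eps$, sharp & \checkmark & \checkmark\\
\bottomrule
\end{tabular}
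\end{table}

We address all three limitations; see Table~\ref{tab}. The paper makes four contributions.
\begin{enumerate}
\item \textbf{(major)} We introduce an \emph{averaged-curvature proxy} whose relative error is $O(D\eps)$ in every direction. For SGD under the assumptions of \cite{wdh}, this improves $O(\lambda^{1/2})$ to $O(\lambda/B)$. With dimension-free constants, it relaxes $N\gg D^2$ to $N\gg D$. (Section~\ref{sec:main})
\item \textbf{(major)} We determine the \emph{worst-case error of the proxy of \cite{wdh}}, jointly in $D$, $\lambda$, $B$ and $\beta$. The lower bounds show that some modification is necessary to improve the exponent $1/2$ under their assumptions. (Sections~\ref{sec:main} and~\ref{sec:lower})
\item \textbf{(major)} We prove the same bounds for \emph{non-convex losses}. (Section~\ref{sec:nonconvex})
\item \textbf{(minor)} We cover any fixed momentum, and we verify our assumptions for regression models of growing dimension. (Sections~\ref{sec:momentum} and~\ref{sec:glm})
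\end{enumerate}

\section{Background}

\subsection{Setting}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|U\|_p=(\E|U|^p)^{1/p}$. Let $\ell_1,\dots,\ell_N$ and $\mathcal R$ be $C^2$ functions on $\R^D$, and let
\[
\loss=\frac1N\sum_{n=1}^N\ell_n+\frac1N\mathcal R,\qquad
\eta_n=\nabla\ell_n-\frac1N\sum_{k=1}^N\nabla\ell_k .
\]
Minibatches are drawn with replacement, so the stochastic gradient is $G_t=\nabla\loss+B^{-1}\sum_{i=1}^B\eta_{I_{ti}}$ with independent uniform indices $I_{ti}$. The SG(L)D recursion is
\begin{equation}\label{eq:sgld}
\theta_t=\theta_{t-1}-\lambda G_t(\theta_{t-1})+\sqrt{2\lambda/\beta}\,\xi_t ,
\end{equation}
where the $\xi_t$ are independent standard Gaussian vectors and $\beta=\infty$ gives SGD.

Fix a local minimizer $\mle$ of $\loss$ and let $\hess=\nabla^2\loss(\mle)$. Let $\eta$ denote $\eta_n$ for a uniformly random index $n$, and set $\hC=\cov\eta(\mle)$ and $\Xi=\nabla\eta(\mle)$.

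\subsection{Uncertainty Quantification}

The aim of tuning is to make the stationary covariance $\Sigma_\theta$ of \eqref{eq:sgld} match a target, such as the posterior covariance or the sandwich covariance \cite{white}. Both targets are of order $1/N$. The order of $\Sigma_\theta$ is
\[
\eps=\lambda/B+1/\beta ,
\]
so $\eps$ is small in applications even when $\lambda$ is not. An interval for $u^\top\theta$ has width proportional to $(u^\top\Sigma_\theta u)^{1/2}$. We therefore seek relative error bounds that hold for all $u$ at once.

\section{Proxy Algorithms}

\paragraph{Continuous-time proxies.}
As $\lambda\to0$, the rescaled iterates approach an Ornstein--Uhlenbeck process \cite{mandt,negrea}. Recent work bounds the 1-Wasserstein error of the corresponding stationary Gaussian approximation by $O(\lambda^{1/2}\log(1/\lambda))$ \cite{zwang} and, for bounded additive noise, by $O(\lambda^{1/2})$ \cite{seo}. Moments can converge faster. Dieuleveut, Durmus and Bach \cite{ddb} expand the stationary moments of SGD with an $O(\lambda^2)$ remainder, assuming strong convexity, bounded derivatives up to order five and a smooth noise covariance. A relative error of $O(\lambda)$ is thus already known for very smooth losses when $B$ and $D$ are fixed. Madhusudanarao and Singh \cite{ms} obtain an $O(\lambda^{3/2})$ covariance remainder for two-timescale recursions, and sharpen it for additive independent noise through a cancellation of third moments. All of these results need $\lambda$ itself to be small.

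\paragraph{Discrete-time proxies.}
Building on \cite{ddb,liu,ziyin}, the proxy of \cite{wdh} replaces $G_t(\theta)$ in \eqref{eq:sgld} by $G_t(\mle)+\nabla G_t(\mle)(\theta-\mle)$. Write $\pi_\psi$ and $\Sigma_\psi$ for its stationary law and covariance. The error analysis in \cite{wdh} assumes that (A) each $\ell_n$ is convex, (B) each $\ell_n$ is $L_n$-smooth with $\sum_d\|\nabla^2\partial_d\ell_n\|^2\le M_n^2$, and (C) $\loss$ is strongly convex. It proves that the 2-Wasserstein distance between the two stationary laws is $O(D\eps)$ and converts this into a covariance bound. The conversion assigns the error of all $D$ coordinates to each single direction.

Nearly linear dimension requirements are known in two related problems with more explicit structure: linear functionals of least-squares SGD \cite{abg}, and Laplace expansions of integrals \cite{kk}. For a general loss the recursion \eqref{eq:sgld} is nonlinear, and the stationary law of SGD need not have a density.

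\section{An Averaged-Curvature Proxy for Analyzing SG(L)D}\label{sec:main}

We keep the noise of the proxy of \cite{wdh} and change its mean curvature. For a symmetric matrix $H$, let $\Sigma(H)$ be the stationary covariance of \eqref{eq:sgld} when $G_t(\theta)$ is replaced by
\begin{equation}\label{eq:proxy}
G_t(\mle)+\{\nabla G_t(\mle)+H-\hess\}(\theta-\mle).
\end{equation}
Thus $\Sigma_\psi=\Sigma(\hess)$. Our prediction is
\[
\bS=\Sigma(\bH),\qquad \bH=\int\nabla^2\loss\,\mathrm d\pi_\psi .
\]
Its definition involves only linear recursions, and it is exact when the losses and the regularizer are quadratic.

Averaging the curvature is a classical idea, found in equivalent linearization \cite{caughey} and in Gaussian variational inference \cite{opper}. For a strongly log-concave density proportional to $e^{-\beta\loss}$, its accuracy follows from the Cram\'er--Rao and Brascamp--Lieb inequalities \cite{bl}, which place $\beta$ times the covariance between $(\E\nabla^2\loss)^{-1}$ and $\E[(\nabla^2\loss)^{-1}]$. What is new here is an error bound in discrete time with minibatch noise, where those inequalities do not apply.

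Our assumptions involve constants $0<\mu\le L$, $K\ge1$ and $q\ge1$. The roughness parameter $q$ is needed only for the regression models of Section~\ref{sec:glm}, and elsewhere the reader may take $q=1$. Let $\omega(\theta,v)=\eta(\theta+v)-\eta(\theta)-\nabla\eta(\theta)v$.
\begin{enumerate}[label=(\Roman*)]
\item We have $\hess\succeq\mu I$ and $\|\nabla^2\loss\|\le L$, and $\nabla^2\loss$ is $Kq$-Lipschitz in operator norm.
\item For all $\theta,v\in\R^D$ and all unit vectors $u$,
\begin{align*}
\|u^\top\eta(\mle)\|_2&\le K, & \|\eta(\mle)\|_4&\le K\sqrt D,\\
\|u^\top\nabla\eta(\theta)v\|_2&\le Kq|v|, & \|\nabla\eta(\theta)v\|_4&\le Kq\sqrt D\,|v|,\\
\bigl|\E[u^\top\eta(\mle)\;u^\top\omega(\mle,v)]\bigr|&\le Kq^2|v|^2, & \|\omega(\theta,v)\|_2&\le Kq^2\sqrt D\,|v|^2 .
\end{align*}
\item We have $\nabla^2\loss\succeq\mu I$ everywhere.
\end{enumerate}
With a Gaussian prior, conditions (A)--(C) imply (I)--(III) with $q=1$. Indeed, (B) makes $\nabla^2\ell_n$ an $M_n$-Lipschitz map, so $K$ can be chosen in terms of $\max_nL_n$, $N^{-1}\sum_nM_n^2$, $\|\hC\|$ and $D^{-1/2}\|\eta(\mle)\|_4$. Condition (A) is not used.

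For $\Sigma_\psi$ only, we also consider extra smoothness of $\loss$ at the point $\mle$, indexed by $\alpha\in[0,1]$.
\begin{enumerate}[label=(T$_\alpha$)]
\item There is a linear map $T$ such that $\|\nabla^2\loss(\mle+v)-\hess-T(v)\|\le K(q|v|)^{1+\alpha}$ for all $v$.
\end{enumerate}
Condition (T$_0$) follows from (I), and (T$_1$) follows from a bounded fourth derivative. Define
\[
r^2=q^2D\eps .
\]
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\mu$, $L$ and $K$. In particular, they do not depend on $D$, $N$, $q$, $\lambda$, $B$ or $\beta$.

\begin{theorem}\label{thm:main}
Suppose that (I)--(III) hold, $0<\lambda\le2/(L+\mu)$ and $r\le c$. Then \eqref{eq:sgld} has a unique stationary law, and
\begin{align}
\|\Sigma_\theta-\bS\|&\le C\eps r^2, \label{eq:main1}\\
\|\Sigma_\theta-\Sigma_\psi\|&\le C\eps r^{1+\alpha}\quad\text{if (T$_\alpha$) holds.}\label{eq:main2}
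\end{align}
Let $\sigma\in(0,1]$, and allow $c$ and $C$ to depend also on $\sigma$. Then
\begin{align}
\|\Sigma_\theta-\bS\|/\|\Sigma_\theta\|&\le Cr^2\quad\text{if }\|\hC\|\ge\sigma^2,\label{eq:rel1}\\
\sup_{u\ne0}\left|\frac{(u^\top\bS u)^{1/2}}{(u^\top\Sigma_\theta u)^{1/2}}-1\right|&\le Cr^2\quad\text{if }\hC\succeq\sigma^2I.\label{eq:rel2}
\end{align}
Under (T$_\alpha$), both relative bounds also hold with $\Sigma_\psi$ and $r^{1+\alpha}$ in place of $\bS$ and $r^2$.
\end{theorem}

Coordinate vectors in \eqref{eq:rel2} give the marginal standard deviations. The conditions on $\hC$ serve only to bound the denominators from below. The condition $r\le c$ plays the role of the upper bound on $\lambda/B$ in the stationary Wasserstein estimate of \cite{wdh}.

\begin{remark}[Preconditioning]
If the step size is a positive definite matrix $\lambda P$, then $P^{-1/2}\theta_t$ follows \eqref{eq:sgld} for the losses $\ell_n(P^{1/2}\,\cdot)$ and the regularizer $\mathcal R(P^{1/2}\,\cdot)$. The theorem applies with the assumptions imposed on these functions, and \eqref{eq:rel2} is unchanged by the transformation.
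\end{remark}

\subsection{Stationary Analysis}

Call a symmetric matrix $H$ \emph{admissible} if $(\mu/2)I\preceq H\preceq LI$. For $H=\hess$, the following is the covariance equation derived in \cite{wdh}.

\begin{proposition}\label{prop:stat}
Suppose that (I) and (II) hold, $\lambda\le2/(L+\mu)$ and $r\le c$. For admissible $H$, the proxy \eqref{eq:proxy} has a unique stationary law. Its mean is $\mle$, and $\Sigma(H)$ is the unique solution of
\begin{equation}\label{eq:lyap}
H\Sigma+\Sigma H=\lambda H\Sigma H+\frac\lambda B\bigl(\hC+\E[\Xi\Sigma\Xi]\bigr)+\frac2\beta I .
\end{equation}
Moreover $\bH$ is admissible, and (T$_\alpha$) implies $\|\bH-\hess\|\le Cr^{1+\alpha}$.
\end{proposition}

\subsection{Error Analysis}

All of our upper bounds come from one result on iterated random maps. On a Euclidean space, consider $X_t=F_t(X_{t-1})$ with
\[
F_t(x)=\Phi(x)+\sum_{i=1}^m\delta_i\,\eta_{t,i}(x),\qquad t\in\mathbb Z .
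\]
Here $\Phi$ is a deterministic $C^1$ map. The $\eta_{t,i}$ are independent random $C^1$ vector fields with $\E\eta_{t,i}(x)=0$, and their laws do not depend on $t$. Given $h\in(0,1]$, $\tau>0$ and $D,\chi\ge1$, assume:
\begin{enumerate}[label=(H\arabic*)]
\item $\Phi(0)=0$, $\|\nabla\Phi\|\le1-h$, and $\|\nabla\Phi(x)-\nabla\Phi(y)\|\le\chi h\min\{|x-y|,1\}$.
\item Each $\eta_{t,i}$ satisfies the six inequalities of (II) with $\mle=0$, $q=1$ and $K=\chi$.
\item $0\le\delta_i\le\chi\tau$ and $\sum_i\delta_i^2\le\chi h\tau$.
\end{enumerate}
The linearized chain is $\Psi_t=F_t(0)+\nabla F_t(0)\Psi_{t-1}$. Let $Q=\cov F_t(0)$, and for $\|A\|\le1-h$ let $\cS(A)=\sum_{j\ge0}A^jQ(A^j)^\top$.

\begin{theorem}\label{thm:maps}
Assume (H1)--(H3) and put $r^2=D\tau$. There are $c,C>0$ depending only on $\chi$ such that, if $r\le c$, both chains have unique stationary laws and their stationary versions satisfy
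\begin{equation}\label{eq:maps}
\bigl\|\cov X_0-\cS\bigl(\E\nabla\Phi(\Psi_0)\bigr)\bigr\|\le C\tau r^2 .
\end{equation}
In addition, whenever $\|A\|,\|A'\|\le1-h$,
\begin{equation}\label{eq:Slip}
\|\cS(A)-\cS(A')\|\le C\tau\|A-A'\|/h .
\end{equation}
\end{theorem}

The proof treats one direction at a time and measures the effect of deleting one observation from one minibatch. The deletion moves the chain by at most about $\tau\sqrt D$, however large the step size is. This yields two estimates for the nonlinear part of the drift. Its variance in any direction is small, by the Efron--Stein inequality. Its correlation with the noise is governed by its average gradient, as in Stein's leave-one-out argument \cite{stein}, and averaging the curvature makes that gradient vanish.

\subsection{Non-convex Losses}\label{sec:nonconvex}

We now drop (III). In its place we use the pointwise noise bound
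\begin{equation}\label{eq:growth}
|\eta_n(\theta)|\le K\sqrt D\,(1+|\nabla\loss(\theta)|)\quad\text{for all $n$ and $\theta$},
\end{equation}
which holds for some $K$ under (A)--(C). A logarithm enters the smallness condition but not the error.

\begin{theorem}\label{thm:nonconvex}
There are $c,c',C,R>0$ depending only on $\mu,L,K$ with the following property. Suppose that (I), (II) and \eqref{eq:growth} hold, $\lambda\le2/(L+\mu)$ and $r^2\log(2D)\le c$.
\begin{enumerate}[label=(\alph*)]
\item If $\mle$ is a global minimizer and $|\nabla\loss(\theta)|\ge K^{-1}\min\{|\theta-\mle|,1/q\}$ for all $\theta$, then \eqref{eq:sgld} has a stationary law. The covariance $\Sigma_\theta$ of every stationary law satisfies all the bounds of Theorem~\ref{thm:main}.
\item Without the hypotheses of (a), let $\theta_0=\mle$ and $\cG_t=\{\max_{s\le t}|\theta_s-\mle|\le R/q\}$. If
\[
C\log(D/r^2)\le\lambda t\le e^{c'/r^2},
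\]
then $\PP(\cG_t^c)\le Ce^{-c'/r^2}$, and the same bounds hold with $\Sigma_\theta=\cov(\theta_t\mid\cG_t)$.
\end{enumerate}
As before, $c$ and $C$ depend also on $\sigma$ in the relative bounds.
\end{theorem}

Part (b) allows any number of local minima. In that setting a stationary law may put its mass far from $\mle$, so some localization is needed.

\subsection{SGLD with Momentum}\label{sec:momentum}

With momentum $\kappa$, the recursion becomes
\[
m_t=\kappa m_{t-1}+G_t(\theta_{t-1}),\qquad \theta_t=\theta_{t-1}-\lambda m_t+\sqrt{2\lambda/\beta}\,\xi_t .
\]
Define $\Sigma_\theta$, $\Sigma(H)$, $\pi_\psi$, $\Sigma_\psi$ and $\bS$ from the $\theta$-marginal of this recursion and of its proxies. The stationary bound in \cite{wdh} takes $\kappa$ proportional to $\lambda$, whereas we allow any fixed value.

\begin{theorem}\label{thm:momentum}
Let $\kappa\in[0,1)$, and allow $c$ and $C$ to depend also on $\kappa$. If (I)--(III) hold, $\lambda\le(1-\kappa)^2/(4L)$ and $r\le c$, then the stationary law is unique and \eqref{eq:main1} and \eqref{eq:main2} hold.
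\end{theorem}

\section{A Procedure for Predicting the SG(L)D Covariance}

To compute $\bS$, simulate the proxy of \cite{wdh}, average $\nabla^2\loss$ along its path, and solve the linear equation \eqref{eq:lyap} with that average. The average need not be exact. The proof of Theorem~\ref{thm:main} shows that every admissible $H$ satisfies
\begin{equation}\label{eq:robust}
\|\Sigma_\theta-\Sigma(H)\|\le C\eps\bigl(r^2+\|H-\bH\|\bigr).
\end{equation}
Taking $H=\hess$ also gives a diagnostic: up to a constant, the relative error of the unmodified proxy is at most $r^2+\|\bH-\hess\|$.

\section{Examples}

\subsection{Losses That Attain the Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $D$ there are losses with $\hC=I$ that satisfy (I)--(III) with $\mu=q=1$ and universal $L,K$, and that have the following properties for all $\lambda\le1/2$ and all $B$. The constant $c$ is universal.
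\begin{enumerate}[label=(\alph*)]
\item For each $\alpha\in[0,1]$, one example satisfies (T$_\alpha$) and, for every $\beta$,
\[
\Sigma_\psi-\Sigma_\theta\succeq c\,\eps\min\{r^{1+\alpha},1\}\,I .
\]
When $\alpha>0$, this example also satisfies (A)--(C).
\item Another example has $\loss$ quadratic and satisfies $\Sigma_\theta-\bS\succeq c\,\eps r^2I$ when $\beta=\infty$ and $r\le c$.
\end{enumerate}
\end{theorem}

Thus \eqref{eq:main1} and \eqref{eq:main2} are sharp, and in the worst case $\Sigma_\psi$ is consistent only if $D\eps\to0$. Since $\alpha>0$ can be arbitrarily small, no exponent of $\lambda$ above $1/2$ is valid for $\Sigma_\psi$ under (A)--(C). Sharpness in $D$ refers to the class (I)--(III). We do not claim it for the smaller class in which the constants $M_n$ of (B) stay bounded as $D$ grows.

\subsection{Logistic and Robust Regression}\label{sec:glm}

In regression with covariates of norm about $\sqrt D$, the constants $M_n$ in (B) are typically of order $D^{3/2}$. Our assumptions depend only on a fourth moment of the design.

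\begin{proposition}\label{prop:glm}
Let $\ell_n(\theta)=\phi_n(z_n^\top\theta)$, where the first four derivatives of each $\phi_n$ are bounded by $b$. Let $\mathcal R$ be a convex quadratic with $\|\nabla^2\mathcal R\|\le bN$. Suppose that $|z_n|^2\le bD$, $N^{-1}\sum_nz_nz_n^\top\preceq bI$ and $\hess\succeq\mu I$. Then (I), (II), (T$_1$) and \eqref{eq:growth} hold with
\[
q^2=\max\Bigl\{1,\ \sup_{|u|=1}\frac1N\sum_{n=1}^N(z_n^\top u)^4\Bigr\}
\]
and with $L,K$ depending only on $b$ and $\mu$. If the $\phi_n$ are convex, the hypotheses of Theorem~\ref{thm:nonconvex}(a) hold as well.
\end{proposition}

Theorem~\ref{thm:nonconvex}(a) therefore covers logistic regression even without a penalty, and part (b) covers the non-convex $\beta$-divergence loss of a Gaussian linear model with known variance. For standard Gaussian covariates, Chevet's inequality \cite{vershynin} and Gaussian concentration give $q^2=O(1+D^2/N)$ with high probability. With $\eps\asymp1/N$, the relative error of either proxy is then $O(D/N+D^3/N^2)$, provided that this quantity times $\log(2D)$ is small. Inserting $M_n\asymp D^{3/2}$ into the bound of \cite{wdh} gives no better than $D^{5/2}/N^{1/2}$.

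\section{Conclusion}

The accuracy of a discrete-time proxy for SG(L)D is governed by $D(\lambda/B+1/\beta)$. Averaging the curvature gives an error linear in this quantity under a Lipschitz Hessian, while the quadratic proxy needs one more derivative to do the same. Convexity is not essential for either statement.

Our analysis has limitations. It uses independence within a minibatch, so it does not cover sampling without replacement. We have not optimized the dependence on $L/\mu$ or evaluated the new proxy numerically. For regression with a Gaussian design our condition is roughly $N\gg D^{3/2}$, and we leave open whether $N\gg D$ suffices there.

\appendix
\numberwithin{equation}{section}

\section{Proofs from Main Text}

\subsection{Proof of Theorem~\ref{thm:maps}}

In this subsection, constants depend only on $\chi$, and $r$ is sufficiently small. Put $\rho=(1-h/2)^{1/2}$, so that $\rho^2\ge1/2$ and $\sum_{k\ge0}\rho^k\le4/h$. Integrating (H2) along a segment gives, for each field $\eta$ and each unit vector $u$,
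\begin{equation}\label{eq:etalip}
\|u^\top(\eta(x)-\eta(y))\|_2\le\chi|x-y|,\qquad \|\eta(x)-\eta(y)\|_4\le\chi\sqrt D\,|x-y| .
\end{equation}
The bound on $\omega$ implies $\E\nabla\eta(x)=0$. We often use the convexity inequality
\begin{equation}\label{eq:convex}
((1-h)a+hb)^2\le(1-h)a^2+hb^2 .
\end{equation}

\begin{lemma}\label{lem:step}
For $F=F_t$ and deterministic $x,v,e$,
\begin{gather}
\|F(x)\|_4^2\le\rho^2|x|^2+Chr^2,\label{eq:s1}\\
\|F(x+v)-F(x)\|_4\le\rho|v|,\qquad\|\nabla F(x)v\|_4\le\rho|v|,\label{eq:s2}\\
\|F(x+v)-F(x)-\nabla F(x)(v-e)\|_2^2\le\rho^2|e|^2+Ch|v|^4.\label{eq:s3}
\end{gather}
Inequality \eqref{eq:s1} remains true if one noise summand is deleted from $F$.
\end{lemma}

\begin{proof}
Expanding the fourth power gives $|U+W|^4\le|U|^4+4|U|^2U^\top W+8|U|^2|W|^2+3|W|^4$. Hence $\|U+W\|_4^2\le\|U\|_4^2+4\|W\|_4^2$ when $W$ is centered and independent of $U$. Add the noise summands one at a time and use $D\sum_i\delta_i^2\le\chi hr^2$. This gives
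\[
\|F(x)\|_4^2\le(1-h)|x|^2+Chr^2(1+|x|^2),
\]
and it bounds the squares of both norms in \eqref{eq:s2} by $(1-h+Chr^2)|v|^2$. So \eqref{eq:s1} and \eqref{eq:s2} hold for small $r$. The vector in \eqref{eq:s3} has a mean of norm at most $(1-h)|e|+\chi h|v|^2$, and its total variance is at most $Chr^2(|e|^2+|v|^4)$. Now apply \eqref{eq:convex}.
\end{proof}

We construct the stationary chain by backward iteration \cite{df}. By \eqref{eq:s2}, the limit
\[
X_t=\lim_{k\to\infty}F_t\circ\dots\circ F_{t-k}(0)
\]
exists in $L^4$, and the chain converges in law to $X_0$ from every starting point. The stationary law is therefore unique. The linearized maps also satisfy (H1)--(H3), so $\Psi_t$ is constructed in the same way from the same noise. Since $\E\Psi_0=\nabla\Phi(0)\E\Psi_0$, we have $\E\Psi_0=0$. Use stationarity in \eqref{eq:s1}, and in \eqref{eq:s3} with $x=0$, $v=X_{t-1}$ and $e=X_{t-1}-\Psi_{t-1}$. This gives
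\begin{equation}\label{eq:moments}
\|X_0\|_4+\|\Psi_0\|_4\le Cr,\qquad |\E X_0|\le\|X_0-\Psi_0\|_2\le Cr^2 .
\end{equation}
The last bound is the analogue of the Wasserstein estimate in \cite{wdh}.

Define
\[
A=\E\nabla\Phi(X_0),\qquad\Gamma(x)=\{\Phi(x)-Ax\}/h .
\]
Then $\|A\|\le1-h$ and $\|\nabla\Phi(x)-A\|\le Ch\min\{r+|x|,1\}$. Fix a unit vector $u$ and let $f=u^\top\Gamma$. The gradient $\nabla f$ is $\chi$-Lipschitz, and
\begin{equation}\label{eq:f}
|\nabla f(x)|\le C\min\{r+|x|,1\},\qquad\E\nabla f(X_0)=0 .
\end{equation}
For deterministic $x$, let $x_k=F_k\circ\dots\circ F_1(x)$, and let $J_k$ be its Jacobian with respect to $x$. Set
\[
f_k(x)=\E f(x_k),\qquad g_k(x)=\E[J_k^\top\nabla f(x_k)],\qquad\bar g_k(x)=\E\nabla f(x_k).
\]
By \eqref{eq:s2}, $f_k$ is $C\rho^k$-Lipschitz and $\bar g_k$ is $C$-Lipschitz. By stationarity and \eqref{eq:f}, $\E\bar g_k(X_1)=0$.

\begin{lemma}\label{lem:flow}
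For all $k\ge0$ and all $x,v$,
\begin{align}
|g_k(x)|&\le C\rho^k(r+|x|),\label{eq:g1}\\
|f_k(x+v)-f_k(x)-g_k(x)^\top v|&\le C\rho^k|v|^2,\label{eq:g2}\\
|g_k(x)-(A^k)^\top\bar g_k(x)|&\le C\rho^k(r+|x|)^2.\label{eq:g3}
\end{align}
\end{lemma}

\begin{proof}
Let $\Delta_k=F_k\circ\dots\circ F_1(x+v)-x_k$. Iterating Lemma~\ref{lem:step} gives
\[
\|x_k\|_4\le|x|+Cr,\qquad\|\Delta_k\|_4\le\rho^k|v|,\qquad\|J_kv\|_4\le\rho^k|v| .
\]
Since $g_k(x)^\top v=\E[\nabla f(x_k)^\top J_kv]$, Cauchy--Schwarz proves \eqref{eq:g1}.

Let $e_k=\Delta_k-J_kv$, so that $e_0=0$. Applying \eqref{eq:s3} at $(x_{k-1},\Delta_{k-1},e_{k-1})$ gives
\[
\|e_k\|_2^2\le\rho^2\|e_{k-1}\|_2^2+Ch\rho^{4(k-1)}|v|^4,
\]
and hence $\|e_k\|_2\le C\rho^k|v|^2$. The left side of \eqref{eq:g2} is at most $\E|\nabla f(x_k)^\top e_k|+\chi\E|\Delta_k|^2$. As $\nabla f$ is bounded, \eqref{eq:g2} follows.

Let $w_k=(J_k-A^k)v$. Then $w_0=0$ and
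\[
w_k=Aw_{k-1}+\{\nabla\Phi(x_{k-1})-A\}J_{k-1}v+\sum_i\delta_i\nabla\eta_{k,i}(x_{k-1})J_{k-1}v .
\]
The last sum is centered given the past. By \eqref{eq:convex}, (H2) and Cauchy--Schwarz,
\[
\|w_k\|_2^2\le(1-h)\|w_{k-1}\|_2^2+Ch(r+|x|)^2\rho^{2(k-1)}|v|^2 .
\]
Because $\rho^2-(1-h)=h/2$, this yields $\|w_k\|_2\le C\rho^k(r+|x|)|v|$. Finally,
\[
\{g_k(x)-(A^k)^\top\bar g_k(x)\}^\top v=\E[\nabla f(x_k)^\top w_k],
\]
and Cauchy--Schwarz proves \eqref{eq:g3}.
\end{proof}

Write $\zeta_t=F_t(0)=\sum_i\delta_i\eta_{t,i}(0)$. The next lemma contains the two leave-one-out estimates.

\begin{lemma}\label{lem:loo}
We have $\var f(X_0)\le C\tau r^2$, and $|\E[\zeta_1f(X_{k+1})]|\le C\rho^kh\tau r^2$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Abbreviate $\eta_i=\eta_{1,i}$ and let $X^{(i)}=X_1-\delta_i\eta_i(X_0)$. The pair $(X_0,X^{(i)})$ is independent of $\eta_i$. Also $\|X^{(i)}\|_4\le Cr$ by Lemma~\ref{lem:step}, and $\|\eta_i(X_0)\|_4\le C\sqrt D$. We claim that
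\begin{equation}\label{eq:loo}
d_{k,i}:=f_k(X_1)-f_k(X^{(i)})=\delta_i\,g_k(X^{(i)})^\top\eta_i(0)+e_{k,i},\qquad\|e_{k,i}\|_2\le C\rho^k\delta_ir^2 .
\end{equation}
The error $e_{k,i}$ has two parts. The first is the Taylor remainder in \eqref{eq:g2}, whose $L^2$ norm is at most $C\rho^k\delta_i^2D\le C\rho^k\delta_ir^2$ by (H3). The second is $\delta_ig_k(X^{(i)})^\top\{\eta_i(X_0)-\eta_i(0)\}$. Conditioning on $(X_0,X^{(i)})$ and using the first bound in \eqref{eq:etalip}, its $L^2$ norm is at most
\[
\chi\delta_i\|g_k(X^{(i)})\|_4\|X_0\|_4\le C\rho^k\delta_ir^2 .
\]
This proves \eqref{eq:loo}.

By independence, (H2) and \eqref{eq:g1}, the leading term in \eqref{eq:loo} has $L^2$ norm at most $C\rho^k\delta_ir$. The Efron--Stein inequality \cite[Theorem 3.1]{blm} states that a square-integrable function $Z$ of independent inputs satisfies $\var Z\le\sum_i\E(Z-Z_i)^2$ whenever $Z_i$ is a function of the inputs other than the $i$th. Applying it conditionally on $X_0$ gives
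\[
\E\var(f_k(X_1)\mid X_0)\le\sum_i\|d_{k,i}\|_2^2\le C\rho^{2k}h\tau r^2 .
\]
By stationarity, the left side equals $\var f_k(X_0)-\var f_{k+1}(X_0)$. Since $f_k$ is $C\rho^k$-Lipschitz, $\var f_k(X_0)\to0$. Summing over $k$ proves the first claim.

For the second claim, the Markov property and the independence of $X^{(i)}$ from $\eta_i$ give
\[
\E[\zeta_1f(X_{k+1})]=\sum_i\delta_i\E[\eta_i(0)d_{k,i}]
=\sum_i\delta_i^2\cov(\eta_i(0))\,\E g_k(X^{(i)})+\sum_i\delta_i\E[\eta_i(0)e_{k,i}] .
\]
Testing against unit vectors, (H2) shows that $\|\cov\eta_i(0)\|\le\chi^2$ and $|\E[\eta_i(0)e_{k,i}]|\le\chi\|e_{k,i}\|_2$. By \eqref{eq:g3} and $\E\bar g_k(X_1)=0$,
\[
|\E g_k(X^{(i)})|\le C\rho^kr^2+\rho^k\bigl|\E[\bar g_k(X^{(i)})-\bar g_k(X_1)]\bigr|\le C\rho^k(r^2+\delta_i\sqrt D)\le C\rho^kr^2 .
\]
Both sums therefore have norm at most $C\rho^kr^2\sum_i\delta_i^2\le C\rho^kh\tau r^2$.
\end{proof}

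\begin{proof}[Proof of Theorem~\ref{thm:maps}]
We split the chain into a linear part and two remainders, in the manner of \cite{amp}. Let $\nu_t=\sum_i\delta_i\{\eta_{t,i}(X_{t-1})-\eta_{t,i}(0)\}$. Then $X_t=AX_{t-1}+\zeta_t+h\Gamma(X_{t-1})+\nu_t$. Hence $X_0=Y+Y'+Y''$, where the series
\[
Y=\sum_{j\ge0}A^j\zeta_{-j},\qquad Y'=h\sum_{j\ge0}A^j\Gamma(X_{-j-1}),\qquad Y''=\sum_{j\ge0}A^j\nu_{-j}
\]
converge in $L^2$. We have $\cov Y=\cS(A)$. Fix a unit vector $u$ and let $u_j=(A^j)^\top u$, so that $|u_j|\le(1-h)^j$. We show that every other term in $\var(u^\top X_0)$ is $O(\tau r^2)$.

Lemma~\ref{lem:loo} holds in every direction, so Minkowski's inequality gives $\var(u^\top Y')\le C\tau r^2$. The $\nu_t$ are martingale differences, so \eqref{eq:etalip} gives
\[
\var(u^\top Y'')\le Ch\tau\,\E|X_0|^2\sum_j|u_j|^2\le C\tau r^2 .
\]
Cauchy--Schwarz then bounds $\cov(u^\top Y',u^\top Y'')$.

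The vector $\zeta_{-l}$ is centered and, for $l\le j$, independent of $X_{-j-1}$. For $l=j+1+k$ we use the second part of Lemma~\ref{lem:loo}. Thus
\[
|\cov(u^\top Y,u^\top Y')|\le h\sum_{j\ge0}|u_j|\sum_{k\ge0}C\rho^kh\tau r^2\le C\tau r^2 .
\]

In $\cov(u^\top Y,u^\top Y'')$, only terms with the same time and the same index $i$ survive. Writing $\eta_i=\eta_{1,i}$ and $\omega_i$ for its Taylor remainder, we obtain
\[
\cov(u^\top Y,u^\top Y'')=\sum_{j,i}\delta_i^2\,\E\bigl[u_j^\top\eta_i(0)\;u_j^\top\{\nabla\eta_i(0)\,\E X_0+\omega_i(0,X_0)\}\bigr].
\]
Here $X_0$ was replaced by its mean in the linear term because it is independent of $\eta_i$. By (H2) and \eqref{eq:moments}, each expectation is at most $C|u_j|^2(|\E X_0|+\E|X_0|^2)\le C|u_j|^2r^2$ in absolute value. The sum is therefore $O(\tau r^2)$. Since $u$ was arbitrary,
\begin{equation}\label{eq:atA}
\|\cov X_0-\cS(A)\|\le C\tau r^2 .
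\end{equation}

For \eqref{eq:Slip}, take any $A_1,A_2$ of norm at most $1-h$. We have $\|\cS(A_2)\|\le\|Q\|/h\le C\tau$. The difference $S=\cS(A_1)-\cS(A_2)$ satisfies
\[
S=A_1SA_1^\top+A_1\cS(A_2)A_1^\top-A_2\cS(A_2)A_2^\top,
\]
so $h\|S\|\le2\|A_1-A_2\|\,\|\cS(A_2)\|$. Finally, (H1) and \eqref{eq:moments} give $\|A-\E\nabla\Phi(\Psi_0)\|\le Chr^2$. Combining this with \eqref{eq:atA} and \eqref{eq:Slip} proves \eqref{eq:maps}.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:stat} and Theorem~\ref{thm:main}}\label{sec:reduction}

Use the variable $x=q(\theta-\mle)$, and set
\[
\cE(x)=q^2\{\loss(\mle+x/q)-\loss(\mle)\},\qquad\Phi(x)=x-\lambda\nabla\cE(x),\qquad h=\lambda\mu/2,\qquad\tau=q^2\eps .
\]
The two definitions of $r$ then agree, and $\nabla^2\cE(x)=\nabla^2\loss(\mle+x/q)$ is $K$-Lipschitz.

The minibatch contributes the $B$ fields $x\mapsto-\eta_{I_{ti}}(\mle+x/q)$, each with weight $q\lambda/B\le\tau$. We write the injected noise as a sum of $m'$ independent standard Gaussian vectors, each with weight $q\sqrt{2\lambda/(\beta m')}$, and choose $m'$ so that this weight is at most $\tau$. These vectors are constant fields with $L^4$ norm at most $2\sqrt D$. Then (H2) follows from (II), and (H3) follows from $\sum_i\delta_i^2\le2\lambda\tau$. Since $\lambda\le2/(L+\mu)$,
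\begin{equation}\label{eq:contract}
\|I-\lambda H\|\le1-h\quad\text{whenever}\quad(\mu/2)I\preceq H\preceq(L+\mu/2)I .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
The proxy \eqref{eq:proxy} has mean map $x\mapsto(I-\lambda H)x$ and linearized fields, so it satisfies (H1)--(H3). It has a unique stationary law, which is centered in the variable $x$. By \eqref{eq:maps},
\begin{equation}\label{eq:proxyS}
\|q^2\Sigma(H)-\cS(I-\lambda H)\|\le C\tau r^2 .
\end{equation}
Taking second moments of one step gives \eqref{eq:lyap}; the cross terms between $\eta(\mle)$ and $\Xi$ vanish because the chain is centered. The difference $S$ of two solutions satisfies $S=\E[J_kSJ_k^\top]$ for all $k$, where $J_k$ is the $k$-step Jacobian of the proxy. Hence $S=0$ by \eqref{eq:s2}.

The law of $\mle+\Psi_0/q$ is $\pi_\psi$, and $\E\Psi_0=0$. So (T$_\alpha$) gives $\|\bH-\hess\|\le K\E|\Psi_0|^{1+\alpha}\le Cr^{1+\alpha}$. The case $\alpha=0$ always applies, and it shows that $\bH$ is admissible for small $r$.
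\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (I), (III) and \eqref{eq:contract}, the map $\Phi$ satisfies (H1). Theorem~\ref{thm:maps} gives a unique stationary law and
\begin{equation}\label{eq:key}
\|q^2\Sigma_\theta-\cS(I-\lambda\bH)\|\le C\tau r^2 .
\end{equation}
The rest of the proof does not use (III). Combining \eqref{eq:key}, \eqref{eq:proxyS} and \eqref{eq:Slip}, and dividing by $q^2$, proves \eqref{eq:robust}. The choice $H=\bH$ gives \eqref{eq:main1}. The choice $H=\hess$ gives \eqref{eq:main2} by Proposition~\ref{prop:stat}.

For the relative bounds, let $A=I-\lambda\bH$ and note that $Q=q^2(\lambda^2\hC/B+2\lambda I/\beta)$. If $\|\hC\|\ge\sigma^2$, then
\[
\sigma^2\lambda\tau\le\|Q\|=\|\cS(A)-A\cS(A)A\|\le2\lambda L\|\cS(A)\| .
\]
If $\hC\succeq\sigma^2I$, then $\cS(A)\succeq\sigma^2\lambda\tau(I-A^2)^{-1}\succeq\sigma^2\tau I/(2L)$. For small $r$, \eqref{eq:key} now gives $\|\Sigma_\theta\|\ge\sigma^2\eps/(4L)$ in the first case and $\Sigma_\theta\succeq\sigma^2\eps I/(4L)$ in the second. Divide \eqref{eq:main1} and \eqref{eq:main2} by these bounds, and use $|\sqrt y-1|\le|y-1|$.
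\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonconvex}}

We keep the notation of Section~\ref{sec:reduction} and put $L'=L+\mu/2$. The plan is to compare SG(L)D with a strongly convex chain that agrees with it near the origin. We first bound the probability of leaving that region.

\begin{lemma}\label{lem:exit}
Let $V\in C^2$ satisfy $V\ge0=V(0)$, $\|\nabla^2V\|\le L'$ and $|\nabla V(x)|\ge c\min\{|x|,1\}$. Consider the chain with update $F(x)=x-\lambda\nabla V(x)+Z(x)$. Here $Z(x)$ is the sum of $q\sqrt{2\lambda/\beta}\,\xi$ and $B$ independent centered continuous fields, each with weight $q\lambda/B$ and each bounded by $C\sqrt D(1+|\nabla V(x)|)$. For small $r$, a stationary law exists. If $X_0=0$, or if $X_0$ has any stationary law, then $\|X_0\|_4\le C$ and, for each fixed $R>0$,
\[
\PP\Bigl(\max_{k\le t}|X_k|>R\Bigr)\le C(1+\lambda t)e^{-c_R/r^2} .
\]
\end{lemma}

\begin{proof}
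Follow the unit-speed descent curve of $V$ from $x$ for time $|x|/2$. It stays at distance at least $|x|/2$ from the origin and $V\ge0$, so
\begin{equation}\label{eq:Vlower}
V(x)\ge c\min\{|x|^2,|x|\} .
\end{equation}
Fix $x$ and let $g=|\nabla V(x)|$. Smoothness gives $g^2\le2L'V(x)$ and
\[
V(F(x))-V(x)\le-\lambda(1-\lambda L'/2)g^2+(1-\lambda L')\nabla V(x)^\top Z+\tfrac12L'|Z|^2 ,
\]
where $1-\lambda L'/2\ge c$ and $|1-\lambda L'|\le1$.

For independent centered vectors with $|U_i|\le b_i$, Pinelis' inequality \cite[Theorem 3.5]{pinelis} states that $\PP(|\sum_iU_i|\ge y)\le2\exp\{-y^2/(2\sum_ib_i^2)\}$. We apply it and Hoeffding's lemma to the minibatch part of $Z$, and compute directly for the Gaussian part. With $b^2=C\lambda r^2(1+g^2)$ and $C$ large enough, we obtain
\[
\E e^{w^\top Z}\le e^{b^2|w|^2}\ \text{ for all }w,\qquad\E e^{|Z|^2/b^2}\le e .
\]
By Jensen's inequality, $\E e^{a|Z|^2}\le e^{ab^2}$ for $0\le a\le b^{-2}$.

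Let $W_p=(1+V)^p$ with $c_1/(2r^2)\le p\le c_1/r^2$, where $c_1$ is a small constant, and let $s=p/(1+V(x))$. Then $sb^2\le Cc_1\lambda$, so $sL'b^2\le1$. Using $1+y\le e^y$ and then Cauchy--Schwarz,
\[
\frac{\E W_p(F(x))}{W_p(x)}\le\E e^{s\{V(F(x))-V(x)\}}\le\exp\bigl(-cs\lambda g^2+2s^2b^2g^2+\tfrac12sL'b^2\bigr).
\]
For $c_1$ and $r$ small, the exponent is at most $s\lambda(C_2r^2-c_2g^2)$ for some constants $c_2,C_2$. If $c_2g^2\ge2C_2r^2$, this is at most $-c\lambda/(1+V(x))$. Otherwise $|x|\le Cr$, so $V(x)\le Cr^2$ and $W_p(x)\le C$, and the exponent is at most $C\lambda$. In both cases,
\begin{equation}\label{eq:drift}
\E W_p(F(x))\le W_p(x)-c\lambda W_{p-1}(x)+C\lambda .
\end{equation}

Now take $p=c_1/(2r^2)$, which is at least $4$ for small $r$. Summing \eqref{eq:drift} with exponent $p+1$ shows that $\limsup_t t^{-1}\sum_{k<t}\E W_p(X_k)\le C$ from every deterministic start. The chain is Feller and $W_p$ is coercive, so a stationary law exists by the Krylov--Bogolyubov argument. For any stationary law $\pi$, apply the same bound to $\min\{W_p,M\}$, integrate over the starting point, and let $M\to\infty$. This gives $\int W_p\,\mathrm d\pi\le C$, which also bounds the fourth moment by \eqref{eq:Vlower}.

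Finally, \eqref{eq:drift} shows that $W_p(X_k)+C\lambda(t-k)$, $0\le k\le t$, is a nonnegative supermartingale. By \eqref{eq:Vlower}, $W_p(x)\ge e^{c_R/r^2}$ when $|x|>R$. The maximal inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
\emph{Step 1: a strongly convex modification.}
Fix a smooth function $\vartheta:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Let $\Pi(x)=\vartheta(|x|^2/R^2)x$. Then $\Pi(x)=x$ for $|x|\le R$, $|\Pi|\le2R$, and $\|\nabla^j\Pi\|\le C_0R^{1-j}$ for $j=1,2,3$, with $C_0$ universal.

The function $\cE_1(x)=\cE(x)-x^\top\hess x/2$ satisfies $\|\nabla^2\cE_1(x)\|\le K|x|$ and $|\nabla\cE_1(x)|\le K|x|^2$. By the chain rule, $\nabla^2(\cE_1\circ\Pi)$ has norm at most $C_1KR$ and is $C_1K$-Lipschitz, with $C_1$ universal. Choose $R=\mu/(2C_1K)$ and set
\[
\widetilde\cE(x)=\tfrac12x^\top\hess x+\cE_1(\Pi(x)),\qquad\text{so that}\qquad(\mu/2)I\preceq\nabla^2\widetilde\cE\preceq L'I .
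\]
Replace each rescaled minibatch field $\eta$ by $\eta\circ\Pi$. The Taylor remainder of the new field is
\[
\omega\bigl(\Pi(x),\Pi(x+v)-\Pi(x)\bigr)+\nabla\eta(\Pi(x))\{\Pi(x+v)-\Pi(x)-\nabla\Pi(x)v\},
\]
so (H2) still holds with a larger constant. By \eqref{eq:growth}, the new fields are bounded by $C\sqrt D$.

By \eqref{eq:contract}, the modified chain satisfies (H1)--(H3). Its update agrees with the original one on $\{|x|\le R\}$, so it has the same linearization $\Psi$. Moreover,
\[
\|\E\nabla^2\widetilde\cE(\Psi_0)-\bH\|\le C\,\PP(|\Psi_0|>R)\le Cr^2 .
\]
Theorem~\ref{thm:maps} shows that its stationary version $X^*$ satisfies
\begin{equation}\label{eq:star}
\|\cov X_0^*-\cS(I-\lambda\bH)\|\le C\tau r^2 .
\end{equation}

\emph{Step 2: comparison.}
Lemma~\ref{lem:exit} applies to the modified chain with $V=\widetilde\cE$. In case (a) it also applies to the original chain with $V=\cE$, so a stationary law exists. Let $X_0$ have any such law in case (a), and let $X_0=0$ in case (b).

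Run the original chain $X$ and the modified chain $\widetilde X$ from $X_0$, using the noise that drives $X^*$. They leave the ball of radius $R$ at the same time, and they agree on $\cG_t$. Take $c'=c_R/2$. For $C\log(1/\tau)\le\lambda t\le e^{c'/r^2}$, inequality \eqref{eq:s2} and Lemma~\ref{lem:exit} give
\[
\|\widetilde X_t-X_t^*\|_4\le C\rho^t\le C\tau^2,\qquad\PP(\cG_t^c)\le Ce^{-c'/r^2}\le C\tau^8 .
\]
The last inequality uses $\log(1/\tau)=\log D+\log(1/r^2)$ and $r^2\log(2D)\le c$ with $c$ small. For the same reason, the range of $t$ is nonempty.

In case (a), $X_t$ and $\widetilde X_t$ have bounded fourth moments, so $\|X_t-\widetilde X_t\|_2\le C\PP(\cG_t^c)^{1/4}\le C\tau^2$. In case (b), $\cov(X_t\mid\cG_t)=\cov(\widetilde X_t\mid\cG_t)$. For a unit vector $u$, conditioning on $\cG_t$ changes the first two moments of $u^\top\widetilde X_t$ by at most $C\PP(\cG_t^c)^{1/2}$. In both cases,
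\[
\|q^2\Sigma_\theta-\cov X_0^*\|\le C\tau^2\le C\tau r^2 .
\]
Together with \eqref{eq:star}, this proves \eqref{eq:key}. All the bounds of Theorem~\ref{thm:main} were derived from \eqref{eq:key} without using (III).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $N=2D$ and $\mathcal R=0$. Let $a_1,\dots,a_N$ be the coordinate vectors multiplied by $\pm\sqrt D$, so that they have mean zero and covariance $I$. Put $w(s)=s^{1+\alpha}/(1+s^{1+\alpha})$, and let $U$ be a radial function with $\nabla U(\theta)=\{1+w(|\theta|)\}\theta$. With $s=|\theta|$,
\[
\nabla^2U(\theta)=(1+w)I+sw'\,\theta\theta^\top/s^2,\qquad sw'=(1+\alpha)w(1-w).
\]
Hence $(1+w)I\preceq\nabla^2U\preceq\frac52I$ and $\|\nabla^2U-I\|\le3s^{1+\alpha}$. We also have $0\le w'\le2$ and $|(sw')'|\le4$, and the derivative of $\theta\theta^\top/s^2$ has norm at most $2/s$. So $\nabla^2U$ is $10$-Lipschitz. For $\alpha>0$, the third derivative of $U$ is $O(s^\alpha)$ near the origin, so $U\in C^3$.

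\emph{(a)} Let $\ell_n(\theta)=U(\theta)+a_n^\top\theta$. Then $\loss=U$, $\mle=0$ and $\eta_n=a_n$, so the stated assumptions hold, with $T=0$. The update is a contraction plus additive noise, so it has a unique stationary law with finite variance for every $r$. The same is true of the proxy. By symmetry under signed permutations, both laws are centered, and $\Sigma_\theta=v_\theta I$ and $\Sigma_\psi=v_\psi I$ for scalars $v_\theta,v_\psi$.

Let $\theta$ be stationary and write $w=w(|\theta|)$. Equating second moments before and after one step gives
\[
\E\bigl[|\theta|^2\{2(1+w)-\lambda(1+w)^2\}\bigr]=D(\lambda/B+2/\beta)=(2-\lambda)Dv_\psi .
\]
For $\lambda\le1/2$, the expression in braces lies between $2-\lambda+w/2$ and $4$. The upper bound gives $\E|\theta|^2\ge r^2/4$. The lower bound then gives
\[
(2-\lambda)D(v_\psi-v_\theta)\ge\tfrac12\E[w|\theta|^2]\ge\tfrac12w(r/4)\,\E\bigl[|\theta|^2;\,|\theta|\ge r/4\bigr]\ge\tfrac3{32}r^2w(r/4).
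\]
Since $r^2=D\eps$ and $w(r/4)\ge\min\{r^{1+\alpha},1\}/32$, part (a) follows.

\emph{(b)} Take $\alpha=1$, so that $U(\theta)=|\theta|^2-\frac12\log(1+|\theta|^2)$. Its derivatives of orders two to four have universally bounded operator norms, as one sees by restricting to lines and polarizing. Let $\ell_n(\theta)=|\theta|^2/2+a_n^\top\nabla U(\theta)$. Then $\loss(\theta)=|\theta|^2/2$ and $\eta_n(\theta)=\nabla^2U(\theta)a_n$. Condition (II) holds because $\eta_n$ is linear in $a_n$, which has norm $\sqrt D$ and covariance $I$.

Here $\bH=\hC=I$, and $\Xi=0$ because $U$ is even. The stationary mean is zero. For $\beta=\infty$, the second moment equations are
\[
(2-\lambda)\bS=\eps I,\qquad(2-\lambda)\Sigma_\theta=\eps\,\E[(\nabla^2U(\theta))^2]\succeq\eps\{1+2\E w(|\theta|)\}I .
\]
In particular $\E|\theta|^2\ge r^2/2$. By \eqref{eq:moments}, $\E w(|\theta|)\ge\E|\theta|^2-\E|\theta|^4\ge r^2/4$ for small $r$. This proves (b).\qed

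\subsection{Proof of Proposition~\ref{prop:glm}}

Let $z$ be a uniformly chosen covariate, and let constants depend only on $b$. For unit vectors $u$ and $v$, Cauchy--Schwarz gives
\[
\E(z^\top u)^2\le C,\qquad\E[(z^\top u)^2|z^\top v|]\le Cq,\qquad\E[(z^\top u)^2(z^\top v)^2]\le q^2 .
\]
These bound the second, third and fourth derivatives of $\loss$ by $C$, $Cq$ and $Cq^2$, respectively. This proves (I) and (T$_1$).

Before centering, the vectors $\eta(\theta)$, $\nabla\eta(\theta)v$ and $\omega(\theta,v)$ are multiples of $z$, with coefficients bounded by $b$, $b|z^\top v|$ and $b(z^\top v)^2$. Centering at most doubles an $L^p$ norm. The moment bounds above and $|z|^2\le bD$ therefore give \eqref{eq:growth} and the five norm bounds in (II). The remaining quantity in (II) is a covariance, and its absolute value is at most
\[
b^2\,\E[(z^\top u)^2(z^\top v)^2]+b^2\,\E|z^\top u|\;\E[|z^\top u|(z^\top v)^2]\le Cq^2|v|^2 .
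\]

If the $\phi_n$ are convex, then $\loss$ is convex and $\mle$ is a global minimizer. By (I), $\nabla^2\loss\succeq(\mu/2)I$ within distance $\mu/(2Kq)$ of $\mle$. Integrating along the ray from $\mle$ to $\theta$ gives
\[
|\nabla\loss(\theta)|\ge(\mu/2)\min\{|\theta-\mle|,\ \mu/(2Kq)\} .
\]
After enlarging $K$ in terms of $\mu$, this is the condition of Theorem~\ref{thm:nonconvex}(a).\qed

\section{Proofs for Momentum Results}

\begin{proof}[Proof of Theorem~\ref{thm:momentum}]
We use the standard shifted iterate for the heavy-ball method \cite{gfj}. Lee, Zummo and Wu \cite{lzw} use the same shift, with a similar norm, to prove contraction at fixed momentum. Let $a=\lambda/(1-\kappa)$, $y_t=qa\,m_t$ and $w_t=q(\theta_t-\mle)-\kappa y_t$. The mean update of $(w_t,y_t)$ is
\[
\Phi(w,y)=\bigl(w-a\nabla\cE(w+\kappa y),\ \kappa y+a\nabla\cE(w+\kappa y)\bigr).
\]
Each sampled observation contributes the field $(-\eta_n,\eta_n)$, evaluated at $\mle+(w+\kappa y)/q$, with weight $qa/B$. The Gaussian noise enters the first block only. Thus (H2) and (H3) hold as in Section~\ref{sec:reduction}, with $h=a\mu/2$, $\tau=q^2\eps$, and $\chi$ depending also on $\kappa$.

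At any point, $\nabla\Phi$ maps $(w,y)$ to $(w-aHz,\ \kappa y+aHz)$, where $z=w+\kappa y$ and $\mu I\preceq H\preceq LI$. The squared norm of the image is
\[
|w|^2+\kappa^2|y|^2-2a(w^\top Hw-\kappa^2y^\top Hy)+2a^2|Hz|^2 .
\]
We have $|Hz|^2\le2L(w^\top Hw+\kappa^2y^\top Hy)$ and $aL\le(1-\kappa)/4$. So the squared norm is at most
\[
(1-a\mu)|w|^2+\kappa^2(1+3aL)|y|^2\le(1-a\mu)(|w|^2+|y|^2),
\]
where we used $\kappa^2(1+3aL)\le\kappa^2(2-\kappa)\le\kappa\le1-a\mu$. Hence $\|\nabla\Phi\|\le1-h$. The Jacobian is an affine function $A(H)$ of the Hessian, with $\|A(H)-A(H')\|\le2a\|H-H'\|$. Therefore (H1) holds.

The same calculation applies to the proxies with $H=\hess$ and $H=\bH$, both of which lie between $\mu I$ and $LI$ by (III). Since $A(\cdot)$ is affine, $\E\nabla\Phi(\Psi_0)=A(\bH)$. By Theorem~\ref{thm:maps}, the covariances of $(w,y)$ under the algorithm, the averaged proxy and the unmodified proxy are within $C\tau r^2$ of $\cS(A(\bH))$, $\cS(A(\bH))$ and $\cS(A(\hess))$, respectively.

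Under (T$_\alpha$), the facts $\E\Psi_0=0$ and $\|\Psi_0\|_4\le Cr$ again give $\|\bH-\hess\|\le Cr^{1+\alpha}$. Apply \eqref{eq:Slip} and return to $\theta=\mle+(w+\kappa y)/q$ to obtain \eqref{eq:main1} and \eqref{eq:main2}.
\end{proof}

\end{document}
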